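\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\demo}{\hfill$\triangle$}

\title{When Time Structure Alone Identifies Causal Effects:\\ Classifying Exogenous Autoregressive Confounders\\ in SVAR Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

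\begin{document}
\maketitle

\begin{abstract}
Hochsprung, Runge and Gerhardus showed that the time structure of a structural vector autoregressive (SVAR) process can identify confounded causal effects without instruments, provided that the lags meet certain combinatorial conditions. We determine when no such conditions are needed. Consider stable linear SVAR processes with a known acyclic full time graph in which each latent series has no parents outside its own past. Fix the self-lags of every latent series and the observed series on which it acts, and leave all other lags free, feedback included. We prove that the direct effects between different observed series are generically identifiable from the observed autocovariances for \emph{every} choice of the free lags if and only if each latent series with two or more children meets three conditions: none of its children has another latent parent series, it has at least two self-lags, and it has at least three children if its self-lags are exactly $l$ and $2l$. The first two conditions characterize identifiability up to finitely many values. In particular, if there is one latent series and it has three or more self-lags, then these effects are generically identifiable in every such graph.
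\end{abstract}

\section{Introduction}

Causal effects that are confounded by a latent variable are usually identified with the help of something extra, such as an instrument or a proxy [e.g., \citealp{thams2024}]. \citet{hrg2025} discovered that for structural vector autoregressive (SVAR) processes, past and future values of the confounded series can play this role themselves. Their criterion asks for systems of paths and treks with unique monomials in the full time graph. Their lag-based version asks that certain vertices fall into different residue classes. Both are sufficient conditions that tie the lags of the observed series to those of the confounder. They leave open whether identification by time structure depends on a favourable arrangement of lags, or whether it follows from the memory of the confounder alone.

In this paper, we answer this question for latent series that have no parents outside their own past. A \emph{confounding pattern} specifies the self-lags of each latent series and the observed series on which it acts. We call it \emph{harmless} if the direct effects between different observed series are generically identifiable from second moments in every full time graph with that pattern. The graph is assumed to be known and acyclic, but it is otherwise arbitrary. It may have lagged feedback, instantaneous edges, and any number of lags on each link. Theorem \ref{thm:main} classifies the harmless patterns. Essentially, a confounder is harmless as soon as it has two self-lags and shares none of its children with another latent series. There is one exception, namely self-lags $\{l,2l\}$ with exactly two children, where a finite ambiguity can remain.

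Earlier results restrict the observed graph or the model order. \citet{geiger2015} treat VAR(1) processes with at most as many latent as observed series. When latent series have no observed parents, they generically recover the observed transition matrix from autocovariances up to finitely many candidates. \citet{reiter2024} transfer the latent-factor half-trek criterion of \citet{barber2022} to the spectral density. Their criterion holds for all lags, but it concerns acyclic process graphs and needs auxiliary observed series. For i.i.d.\ data, models with one latent source were studied by \citet{stanghellini2005} and \citet{leung2016}, and a recent sufficient criterion for general latent factors is due to \citet{hochsprung2026}. No confounder is harmless in that setting, because a complete directed acyclic graph already fits every positive definite covariance matrix.

Related questions have a long history in econometrics and system identification, for equations with autocorrelated errors \citep{deistler1979,sargan1983} and for dynamic errors-in-variables models \citep{maravall1976,anderson1984}. From this literature and from \citet{geiger2015} we take two ideas: the poles of the spectral density reveal the autoregressive roots, and ambiguity can arise from exchanging roots between the system and its disturbance. We also use the classical link between the degree of a determinant and the assignment problem, which goes back to Jacobi [see \citealp{murota2000}].

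Poles alone cannot give our result, since a graph may have thousands of direct effects and only three autoregressive roots. Our proof works instead with the \emph{zeros} of the leading principal minors of the spectral density of the disturbances. We show that equivalent parameters give rise to a triangular transformation, even under feedback. This yields a chain of congruences between Laurent polynomials, and we prove that the chain has only the trivial solution.

The paper is organized as follows. \textbf{Section \ref{sec:setting}} fixes the setting and \textbf{Section \ref{sec:main}} states the classification. \textbf{Section \ref{sec:lag}} gives a finer lag-based criterion, which also covers many confounders with fewer than two self-lags. \textbf{Section \ref{sec:counter}} constructs the non-identifiable graphs. \textbf{Section \ref{sec:proof}} proves the main result, and \textbf{Section \ref{sec:conclusion}} concludes. The \textbf{Appendix} contains a glossary and the proofs of the lemmas.

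\section{SVAR processes and their confounding patterns}
\label{sec:setting}

\textbf{SVAR equation and full time graph:} We use the model of \citet{hrg2025}. The process $S_t=(U^1_t,\ldots,U^{d_U}_t,O^1_t,\ldots,O^{d_O}_t)$ has latent components $U^k$ and observed components $O^i$, and
\[
S_t=A^{(0)}S_t+A^{(1)}S_{t-1}+\cdots+A^{(p)}S_{t-p}+\epsilon_t,\qquad t\in\mathbb Z.
\]
The noise is i.i.d.\ and centered, with a finite diagonal covariance matrix. The process is stationary and stable, so $\det(I-\sum_hA^{(h)}z^h)$ has no zero in the closed unit disc. The full time graph has an edge $S^j_{t-h}\to S^i_t$ whenever the \emph{direct effect} $A^{(h)}_{ij}$ is nonzero.

\begin{assumption}\label{as:basic}
The full time graph has no loops, no directed cycles, and no edges from observed to latent variables.
\end{assumption}
\begin{assumption}\label{as:indep}
There are no edges between different latent series.
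\end{assumption}

Assumption \ref{as:basic} collects the standing assumptions of \citet{hrg2025} and holds throughout. It permits lagged feedback. Assumption \ref{as:indep} is empty if $d_U=1$.

\medskip\noindent\textbf{Lag notation:} For a latent series $U$, let $L$ be the set of its \emph{self-lags}, that is, of those $h$ with $U_{t-h}\to U_t$. Let $V_i$ be the set of those $h$ with $U_{t-h}\to O^i_t$, and let $C=\{i:V_i\ne\emptyset\}$ index the \emph{children} of $U$. We call $U$ a \emph{confounder} if $|C|\ge2$. The \emph{confounding pattern} of a graph consists of $d_O$ and the pairs $(L,C)$ of all latent series.

\medskip\noindent\textbf{Generic identifiability:} A \emph{parameter} of a graph is a stable choice of nonzero edge coefficients and nonnegative noise variances. Two parameters are \emph{equivalent} if they give the same observed autocovariances. A direct effect is \emph{generically identifiable} if, for Lebesgue almost every parameter, it has the same value at all equivalent parameters. It is \emph{generically finitely identifiable} if, for almost every parameter, it has only finitely many values at the equivalent parameters.

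A tuple is \emph{generic over} a field $K$ if its entries are algebraically independent over $K$. A polynomial with prescribed support is generic if its coefficients are. When no field is named, we mean $\Q$. Almost every parameter is generic.

\medskip\noindent\textbf{Laurent polynomials:} For a rational matrix function $a$, put $a^*(z)=a(1/z)^T$. Coefficients are never conjugated. For scalar $a$ we write $|a|^2=aa^*$, and we call $a$ \emph{symmetric} if $a^*=a$. The \emph{degree} of a Laurent polynomial is its largest exponent, and its \emph{width} is its largest minus its smallest exponent. The \emph{gaps} of a symmetric Laurent polynomial are the positive exponents that occur in it. We write $K^V$ for the Laurent polynomials over $K$ with exponents in $V$. Zeros are always nonzero numbers, and divisibility refers to $K[z,z^{-1}]$. Spans and proportionality refer to constant coefficients. Finally, $a\parallel b\pmod f$ means that $f$ divides $\lambda a+\mu b$ for some constants $(\lambda,\mu)\neq(0,0)$.

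\medskip\noindent\textbf{Spectral density:} Let $M(z)$ be the observed block of $I-\sum_hA^{(h)}z^h$, so that $\det M(0)=1$. The observed autocovariances determine, and are determined by, the spectral density
\[
\cS=M^{-1}\Phi\,(M^*)^{-1}.
\]
Here $\Phi$ is the spectral density of the disturbances, which are the observed noise terms plus the contributions of the latent series. Under Assumption \ref{as:indep}, $\Phi$ is the sum of the diagonal matrix $D=\diag(\sigma_i)$ of observed noise variances and of one term $\beta\beta^*/|u|^2$ for each latent series $U$, where
\[
u(z)=1-\sum_{h\in L}A^{(h)}_{UU}z^h,\qquad
\beta_i(z)=\sqrt{\operatorname{Var}(\epsilon^U_t)}\sum_{h\in V_i}A^{(h)}_{O^iU}z^h .
\]

\section{Main identifiability result}
\label{sec:main}

\begin{definition}
A confounding pattern is \emph{harmless} if, in every full time graph that has this pattern and satisfies Assumptions \ref{as:basic} and \ref{as:indep}, all direct effects between different observed series are generically identifiable. It is \emph{finitely harmless} if the same holds with generic finite identifiability.
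\end{definition}

\begin{theorem}[Classification]\label{thm:main}
A confounding pattern is harmless if and only if every confounder satisfies the following conditions.
\begin{enumerate}
\item None of its children is a child of another latent series.
\item It has at least two self-lags.
\item If its set of self-lags is $\{l,2l\}$ for some $l$, then it has at least three children.
\end{enumerate}
A confounding pattern is finitely harmless if and only if every confounder satisfies conditions 1 and 2.
\end{theorem}

\begin{example}\label{ex:one}
Let $U_t=\alpha_1U_{t-1}+\alpha_3U_{t-3}+\epsilon^U_t$, and observe only
\[
X_t=\sum_{h=0}^{100}a_hU_{t-h}+\epsilon^X_t,\qquad
Y_t=\sum_{h=0}^{100}b_hX_{t-h}+\sum_{h=0}^{100}c_hU_{t-h}+\epsilon^Y_t .
\]
All $101$ effects $b_h$ are generically identifiable. The lag-based criteria of \citet{hrg2025} do not apply here, because their condition (C2) requires $X$ to have a self-lag. The conclusion survives any change of the lags in the two displayed equations. It also survives adding self-lags to $X$ and $Y$ and lagged feedback from $Y$ to $X$.\demo
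\end{example}

The following standard consequence of identifiability is proved in Appendix \ref{app:cons}.

\begin{proposition}[Consistent estimation]\label{prop:cons}
For every graph there is an $h_0$ with the following property. Let $\Gamma(\theta)$ collect the observed autocovariances up to lag $h_0$, and let $\hat\Gamma_N$ be their sample version from $N$ time points. Let $\hat\theta_N$ minimize $\|\Gamma(\theta)-\hat\Gamma_N\|$ up to an error of $1/N$. Then, for almost every true parameter, every generically identifiable direct effect is estimated consistently by the corresponding entry of $\hat\theta_N$.
\end{proposition}

\section{A sufficient lag-based criterion}
\label{sec:lag}

The positive half of Theorem \ref{thm:main} comes from a finer statement that also takes the sets $V_i$ into account. It concerns one confounder and does not restrict the remaining latent series among themselves.

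\begin{definition}
Let $O^i$ be a child of a confounder with self-lags $L$. It has
\begin{itemize}
\item \emph{type I} if $L\subseteq\{l\}$ and $V_i\subseteq\{m,m+l\}$ for some $l\ge1$ and $m\ge0$;
\item \emph{type II} if $L\subseteq\{l,2l\}$ and $V_i=\{m,m+l,m+2l\}$ for some $l\ge1$ and $m\ge0$.
\end{itemize}
\end{definition}

Let $g_i$ be the number of positive integers that are a difference of two elements of $\{0\}\cup L$ or of two elements of $V_i$. Then type I means $g_i\le1$, and type II means $g_i=2$ and $|V_i|\ge3$.

\begin{theorem}\label{thm:lag}
Consider a full time graph that satisfies Assumption \ref{as:basic}. Let $U$ be a confounder that has no edges to or from other latent series and shares no child with another latent series.
\begin{enumerate}
\item[(a)] Suppose that no child has type I. Suppose also that no child has type II or that $|C|\ge3$. Then all direct effects of observed series on the children of $U$, self-effects included, are generically identifiable.
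\item[(b)] Suppose that every child satisfies $g_i\ge2$, or satisfies $|V_i|=1$ and $L\neq\emptyset$. Then these effects are generically finitely identifiable.
\end{enumerate}
\end{theorem}

For an autocorrelated confounder, part (b) leaves only one configuration.

\begin{corollary}
In the setting of Theorem \ref{thm:lag}, let $L\ne\emptyset$. The direct effects of observed series on the children of $U$ are generically finitely identifiable, except possibly if $L=\{l\}$ and $V_i=\{m,m+l\}$ for some child.
\end{corollary}

\begin{example}
In Example \ref{ex:one}, both children have $g_i=100$. The effects therefore remain generically identifiable if $U$ is replaced by an AR(1) process, or even by white noise.\demo
\end{example}

\begin{remark}
A pattern that is not harmless can still be identifiable in particular graphs, so our results do not replace the criterion of \citet{hrg2025}. Their Example 6 is covered by Theorem \ref{thm:lag}(a). In their Example 7 both children have type I, and their criterion obtains identifiability from the particular observed lags.
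\end{remark}

\section{Non-identifiable graphs}
\label{sec:counter}

We show that each condition in Theorem \ref{thm:main} is necessary. In the three constructions, every link from a latent to an observed series that the pattern requires, and that we do not mention, has the single lag $0$. There are no edges between observed series other than those we mention.

\begin{proposition}[A shared child]\label{prop:n1}
If some confounder violates condition 1, then the pattern is not finitely harmless.
\end{proposition}
\begin{proof}
Let $Y$ be a child of the confounder $U^1$ and of $U^2$. Let $U^1$, $U^2$ and all other observed series act on $Y$ at the lags $0,\ldots,N$. Scale the latent noise variances to $1$. In filter notation, the other observed series are $\tilde O=BU+\epsilon$, where the constant matrix $B$ has a nonzero first column, and $Y=b\tilde O+wU+\epsilon^Y$ with polynomial rows $b$ and $w$. Let $\tilde D$ be the noise covariance of $\tilde O$ and put $J=\diag(|u_k|^2)+B^T\tilde D^{-1}B$.

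Fix a generic parameter and vary only $(b,w)$. The spectral density is then determined by the regression filter of $Y$ on $\tilde O$ and by the residual spectrum, which are
\[
b+wQ\quad\text{and}\quad\sigma_Y+wJ^{-1}w^*,\qquad\text{where }
Q=J^{-1}B^T\tilde D^{-1}=\diag(|u_k|^2)^{-1}B^T\cS_{\tilde O}^{-1}.
\]
This polynomial map of $(b,w)$ has locally constant rank. By the rank theorem it suffices to find a vector $(\dot b,\dot w)$ with $\dot b\ne0$ in the kernel of its derivative.

All exponents of $\det J$ and $\adj J$ lie in $[-c,c]$, where $c=\sum_k\deg u_k$. For a row $\rho=(\rho_1,\rho_2,0,\ldots,0)$ with exponents in $[c,N-c]$, put $\dot w=\rho\det J$ and $\dot b=-\dot wQ$. Both are polynomial with exponents in $[0,N]$. The pair lies in the kernel if and only if
\begin{equation}\label{eq:ker}
\rho\adj(J)w^*+\big(\rho\adj(J)w^*\big)^*=0 .
\end{equation}
These are at most $N+1$ linear conditions, so the solutions form a space of dimension at least $N-4c+1$.

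Consider the solutions with $\dot b=0$, that is, with $\rho Q=0$. The first row of $Q$ is nonzero. Hence they have the form $\rho=rm$, with $r\in\R(z)$ and a fixed nonzero row $m=(m_1,m_2,0,\ldots,0)$ that does not depend on $w$. Since $J$ is positive definite on the unit circle, $m\adj(J)m^*\neq0$. So one of the first two entries of $m\adj(J)$ is nonzero, and $m\adj(J)w^*\ne0$ by genericity of $w$. By \eqref{eq:ker}, the ratio of any two nonzero admissible $r$ is therefore symmetric. Fix $j$ with $m_j\neq 0$. It follows that the sum of the smallest and the largest exponent of $\rho_j$ is the same for all nonzero solutions with $\dot b=0$. Thus $\deg\rho_j$ takes at most $N/2+1$ values, and these solutions form a space of dimension at most $N/2+1$. For $N>8c$ there is consequently a solution with $\dot b\ne0$.
\end{proof}

\begin{proposition}[At most one self-lag]\label{prop:n2}
If some confounder satisfies condition 1 but has $L\subseteq\{l\}$, then the pattern is not finitely harmless.
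\end{proposition}
\begin{proof}
Put $V_i=\{0,l\}$ for all children, and join the children by a complete acyclic graph of instantaneous edges. The children are uncorrelated with all other observed series, which we can therefore ignore. Write $z$ for $z^l$ and $u=1-\alpha z$, with $\alpha=0$ if $L=\emptyset$. The function $\kappa=(z-\alpha)/(1-\alpha z)$ satisfies $|\kappa|^2=1$. We can write $M^{-1}\beta/u=x+y\kappa$ with free real vectors $x,y$, and $\Sigma_0=M^{-1}DM^{-T}$ is a free positive definite matrix. Then
\[
\cS=\Sigma_0+xx^T+yy^T+yx^T\kappa+xy^T\kappa^* .
\]
For $\lambda$ near $1$, this is unchanged if we replace $(x,y,\Sigma_0)$ by
\[
\big(\lambda x,\ y/\lambda,\ \Sigma_0+(1-\lambda^2)xx^T+(1-\lambda^{-2})yy^T\big).
\]
The effect of the first child on the second is $(\Sigma_0)_{21}/(\Sigma_0)_{11}$. Its derivative at $\lambda=1$ is a positive multiple of $(y_1y_2-x_1x_2)(\Sigma_0)_{11}-(y_1^2-x_1^2)(\Sigma_0)_{21}$, which is generically nonzero.
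\end{proof}

\begin{proposition}[The exceptional pattern]\label{prop:n3}
If some confounder satisfies condition 1 but has $L=\{l,2l\}$ and exactly two children, then the pattern is not harmless.
\end{proposition}
\begin{proof}
Call the children $X$ and $Y$, and again write $z$ for $z^l$. Give $X$ the self-lags $\{1,2\}$, with autoregressive polynomial $a$. Give the links $U\to X$, $U\to Y$ and $X\to Y$ the lags $\{0,1,2\}$, with polynomials $\beta_1$, $\beta_2$ and $b$. We show that $a$ and $u$ can be exchanged. With $F=\sigma_1|u|^2+|\beta_1|^2$ and $G=\sigma_2F+\sigma_1|\beta_2|^2$, the spectral density of $(X,Y)$ is determined by
\begin{equation}\label{eq:biv}
\cS_{XX}=\frac{F}{|au|^2},\qquad \cS_{YX}=\frac{bF+a\beta_2\beta_1^*}{|au|^2},\qquad\det\cS=\frac{G}{|au|^2}.
\end{equation}
Let $\Xi_u(\beta,\sigma)=(F,G,k)$, where $k$ is the class of $\beta_2\beta_1^*/u$ modulo $F$. Then $|k|^2\equiv-G$ modulo $F$.

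Consider all real triples $(F,G,k)$ with $|k|^2\equiv-G$ in which $F$ and $G$ are symmetric of degree $2$, and $F$ has simple zeros and is coprime to $G$. They form a manifold of dimension $3+3+4-2=8$, because $k$ is a unit and so $\dot k\mapsto\dot kk^*+k\dot k^*$ maps onto the two-dimensional space of symmetric classes. The pair $(\beta,\sigma)$ also has $8$ coordinates.

If $\Xi_u(\beta',\sigma')=\Xi_u(\beta,\sigma)$, then $\beta_2'\beta_1'^*-\beta_2\beta_1^*=\kappa F$ for a constant $\kappa$, and $b'=b-\kappa a$ reproduces \eqref{eq:biv}. Proposition \ref{prop:core}(b) below therefore shows that $\Xi_u$ has finite fibres at generic $(u,\beta,\sigma)$. So it is a local diffeomorphism there.

By the implicit function theorem there is a nonempty open set of parameters, with $a$ close to $u$, on which $\Xi_a(\beta',\sigma')=\Xi_u(\beta,\sigma)$ has a solution close to $(\beta,\sigma)$. For this solution,
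\[
a\beta_2\beta_1^*-u\beta_2'\beta_1'^*=\delta F,
\]
where $\delta$ is small and has exponents in $\{0,1,2\}$. By \eqref{eq:biv}, the parameter with $a'=u$, $u'=a$, $\beta'$, $\sigma'$ and $b'=b+\delta$ is equivalent to the given one. Generically $u$ does not divide $a\beta_2\beta_1^*$, so $\delta\ne0$.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

We first state the lemmas that the proof needs. They are proved in Appendices \ref{app:red} and \ref{app:rigid}. Primed symbols refer to a second parameter $\theta'$, and $T=M'M^{-1}$. Thus $\cS'=\cS$ means $\Phi'=T\Phi T^*$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\theta$ and $\theta'$ be equivalent parameters, and let $\theta$ have positive variances. If $\Phi$ and $\Phi'$ are block diagonal for some partition of the observed series, then so is $T$.
\end{lemma}

This reduces the problem to the \emph{core model}, which has one latent series and $n$ observed series, all of them its children. In the core model we allow complex parameters $\theta=(M,u,\beta,\sigma)$ with the supports that the graph prescribes, and we impose no stability. Put $\chi=u\det M$ and consider the polynomial map
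\[
\phi(\theta)=\big(\chi,\ |\chi|^2\cS\big).
\]

\begin{lemma}[Poles]\label{lem:poles}
Let $\theta$ be generic in a core model with $n\ge1$. Then $\chi$ has simple zeros and is coprime to $\chi^*$. The poles of $\cS$ in $\CC\setminus\{0\}$ are simple and are exactly the zeros of $|\chi|^2$. The column space of the residue at $\xi$ is $\ker M(\xi)$ if $\det M(\xi)=0$, and it is spanned by $M(\xi)^{-1}\beta(\xi)$ if $u(\xi)=0$.
\end{lemma}

For a matrix $\Psi$, let $\Delta_i(\Psi)$ be its $i$-th leading principal minor, with $\Delta_0=1$. Let $\Delta_i^+(\Psi)$ be the minor with rows $1,\ldots,i-1,i+1$ and columns $1,\ldots,i$. For lower triangular $P$,
\begin{equation}\label{eq:minors}
\begin{aligned}
\Delta_i(P\Psi P^*)&=|P_{11}\cdots P_{ii}|^2\Delta_i(\Psi),\\
\Delta_i^+(P\Psi P^*)&=|P_{11}\cdots P_{i-1,i-1}|^2P_{ii}^*\big(P_{i+1,i}\Delta_i(\Psi)+P_{i+1,i+1}\Delta_i^+(\Psi)\big).
\end{aligned}
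\end{equation}
For $\Phi=D+\beta\beta^*/|u|^2$, put $F_i=|u|^2\Delta_i(\Phi)$, $H_i=|u|^2\Delta_i^+(\Phi)$ and $\pi_i=\sigma_1\cdots\sigma_i$. Expanding the determinants gives
\begin{equation}\label{eq:FH}
F_0=|u|^2,\qquad F_i=\sigma_iF_{i-1}+\pi_{i-1}|\beta_i|^2,\qquad H_i=\pi_{i-1}\beta_{i+1}\beta_i^* .
\end{equation}

From now on $\theta$ is generic, $n\ge2$, and $g_i\ge1$ for all $i$. We use the algebraically closed fields
\[
K_0=\overline{\Q(M,u)},\qquad K_i^-=\overline{K_{i-1}(\beta_i)},\qquad K_i=\overline{K_i^-(\sigma_i)} .
\]
By genericity, $F_1$ has $g_1$ gaps and each later $F_i$ has at least as many. Moreover,
\begin{equation}\label{eq:transc}
\text{for } i\ge1,\text{ no zero of }F_i\text{ lies in }K_i^- .
\end{equation}
Indeed, since $\sigma_i\notin K_i^-$, such a zero would be a common zero of $F_{i-1}$ and $|\beta_i|^2$. But the zeros of $F_{i-1}$ lie in $K_{i-1}$, over which $\beta_i$ is generic. Hence every nonzero Laurent polynomial over $K_i^-$ is a unit modulo $F_i$. So is $\beta_{i+1}$.

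\begin{definition}[Chain]
Let $v$ be a polynomial over $K_0$ with $v(0)=1$ and $\deg v=\deg u$. A \emph{$v$-chain} consists of nonzero $c_i\in\Omega^{V_i}$ for $1\le i\le n$, where $\Omega\supseteq K_n$ is an algebraically closed field, such that
\begin{align}
|c_1|^2&\in\spn(|v|^2,F_1), & |c_i|^2&\in\spn(|\beta_i|^2,F_{i-1})&&(2\le i\le n),\label{eq:ch1}\\
c_2&\parallel\frac{\beta_1^*}{uv^*}\,c_1\beta_2\pmod{F_1}, & c_{i+1}&\parallel\frac{c_i}{\beta_i}\,\beta_{i+1}\pmod{F_i}&&(2\le i<n).\label{eq:ch2}
\end{align}
\end{definition}

The next lemma removes feedback from the problem. Its second part deals with an exchange of roots between $u$ and $\det M$.

\begin{lemma}[Triangularization]\label{lem:tri}
The observed series can be numbered, in a way that depends only on the graph, such that the following holds for every generic $\theta'$ with $\phi(\theta')=\phi(\theta)$.
\begin{enumerate}
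\item[(a)] If $u'=u$, then $T$ is a unit lower triangular polynomial matrix, and $\beta'$ is a $u$-chain.
\item[(b)] If $u'\ne u$, then there is a $v$-chain with $v\ne u$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rigidity of chains]\label{lem:chain}
Let $c$ be a $v$-chain.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem \ref{thm:lag}(a), we have $v=u$ and $c_i\propto\beta_i$ for all $i$.
\item[(b)] If $g_1\ge2$ or $|V_1|=1$, then $c_1$ is proportional to a Laurent polynomial over $K_n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local uniqueness]\label{lem:local}
Let $f$ be a nonconstant symmetric Laurent polynomial over a field $K$ of characteristic zero, and let $V$ be finite and nonempty. There is a Zariski open set $\mathcal O$ of Laurent polynomials with exponents in $V$, defined over $K$ and containing $z^{\min V}$, with the following property over every extension field. If $b,b'$ have exponents in $V$, $b'\equiv b\pmod f$, $|b'|^2-|b|^2\in\spn(f)$ and $(b+b')/2\in\mathcal O$, then $b'=b$.
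\end{lemma}

\begin{proposition}\label{prop:core}
Let $\theta$ be generic in a core model with $n\geq 2$.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem \ref{thm:lag}(a), every complex $\theta'$ with $\phi(\theta')=\phi(\theta)$ has $M'=M$.
\item[(b)] Under the hypotheses of Theorem \ref{thm:lag}(b), the fibre $\phi^{-1}(\phi(\theta))$ is finite.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Z$ be an irreducible component of the fibre, and let $\theta'$ be a generic point of $Z$ over $K_n=\overline{\Q(\theta)}$. Every polynomial equation over $K_n$ that holds at $\theta'$ then holds on $Z$. Let $N$ be the number of coordinates and $e$ the transcendence degree of $\Q(\phi(\theta))$. The theorem on fibre dimensions gives $\dim Z\ge N-e$, and $\Q(\theta')$ has transcendence degree at least $e+\dim Z$. Hence $\theta'$ is generic over $\Q$, and every component has dimension $N-e$.

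Suppose that $u'=u$. By Lemma \ref{lem:tri}(a) and \eqref{eq:minors},
\begin{equation}\label{eq:inv}
F_i'=F_i\qquad\text{and}\qquad H_i'\equiv H_i\pmod{F_i}.
\end{equation}
Suppose in addition that $\beta_j'=\lambda_j\beta_j$ for $j\le i$. Since $F_{j-1}$ and $|\beta_j|^2$ are linearly independent, \eqref{eq:FH} and \eqref{eq:inv} give inductively
\begin{equation}\label{eq:signs}
\sigma_j'=\sigma_j\quad(j\le i),\qquad\lambda_1=\cdots=\lambda_i=\pm1 .
\end{equation}
If $i=n$, then $T\Phi T^*=\Phi$. The leading principal minors of $\Phi$ are nonzero, so uniqueness of the LDU decomposition over $\CC(z)$ gives $T=I$.

(a) Lemmas \ref{lem:tri} and \ref{lem:chain}(a) give $u'=u$ and $\beta_i'\propto\beta_i$ for all $i$. So $M'=M$ at $\theta'$, and hence on $Z$.

(b) Take $Z$ to contain $\theta$. On $Z$ the polynomial $u'$ divides $\chi$, so it is the same at all points and equals $u$. By Lemmas \ref{lem:tri}(a) and \ref{lem:chain}(b), $\beta_1'$ lies on a line defined over $K_n$. This holds on all of $Z$, so the line is spanned by $\beta_1$. Assume that $\beta_j'\propto\beta_j$ for $j\le i<n$. The sign in \eqref{eq:signs} is $+$, because $\theta\in Z$. Then \eqref{eq:FH} and \eqref{eq:inv} give
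\[
\beta_{i+1}'\equiv\beta_{i+1}\pmod{F_i},\qquad|\beta_{i+1}'|^2-|\beta_{i+1}|^2\in\spn(F_i).
\]
Apply Lemma \ref{lem:local} over $K_i$. The open condition $(\beta_{i+1}+\beta_{i+1}')/2\in\mathcal O$ holds at the point $\theta$ of $Z$, since $\beta_{i+1}$ is generic over $K_i$. So it holds at $\theta'$, and $\beta_{i+1}'=\beta_{i+1}$. By induction $\theta'=\theta$. Hence $Z$, and with it every component, is a point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lag}]
Let $\theta$ be a generic parameter and $\theta'$ an equivalent one. Both $\Phi$ and $\Phi'$ are block diagonal with respect to $C$ and its complement. By Lemma \ref{lem:dec},
\begin{equation}\label{eq:rows}
M'_{C,\cdot}=T_{CC}M_{C,\cdot}\qquad\text{and}\qquad\Phi'_{CC}=T_{CC}\Phi_{CC}T_{CC}^* .
\end{equation}
So the generic core parameter $(M_{CC},u,\beta,\sigma_C)$ and its primed version have the same $\cS$.

They also have the same $\chi$. By Lemma \ref{lem:poles}, the $2\deg\chi$ zeros of $|\chi|^2$ are poles of $\cS$, and therefore zeros of $|\chi'|^2$. Since $\deg\chi'\le\deg\chi$, they are all the zeros of $|\chi'|^2$ and they are simple. Thus each of $\chi$ and $\chi'$ vanishes at exactly one point of each reciprocal pair of these zeros. By stability, $u$, $u'$ and $\det T_{CC}$ have no zeros or poles in the closed unit disc, so $\chi$ and $\chi'$ have the same zeros there. Hence $\chi'=\chi$.

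Proposition \ref{prop:core} now gives $M'_{CC}=M_{CC}$ in case (a), and finitely many possibilities for $M'_{CC}$ in case (b). By \eqref{eq:rows}, $M'_{CC}$ determines $T_{CC}$ and hence all rows $M'_{C,\cdot}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Propositions \ref{prop:n1}, \ref{prop:n2} and \ref{prop:n3}. For sufficiency, condition 1 and Assumption \ref{as:indep} allow us to apply Theorem \ref{thm:lag} to every confounder. Condition 2 excludes type I, so part (b) applies. Under condition 3, type II can occur only if $|C|\ge3$, so part (a) applies.

It remains to treat a series $O^i$ that is not a child of a confounder and has an observed parent series $O^j\ne O^i$. It forms a block of its own, so $M'_{i,\cdot}=T_{ii}M_{i,\cdot}$ by Lemma \ref{lem:dec}. Generically $M_{ii}$ and $M_{ij}$ are coprime polynomials, so $T_{ii}$ is a polynomial. Since $\deg M_{ii}'\le\deg M_{ii}$ and $T_{ii}(0)=1$, we get $T_{ii}=1$.
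\end{proof}

\section{Conclusion and Outlook}
\label{sec:conclusion}

For SVAR processes whose latent series have no parents outside their own past, we have determined exactly which confounding patterns leave the direct effects between different observed series generically identifiable in every full time graph. For these patterns, no condition on the observed lags needs to be checked.

Several questions remain. The classification does not cover edges between different latent series or from observed to latent series. It assumes that the graph is known. It also does not decide which individual graphs are identifiable when the pattern is not harmless. Finally, our proof gives no closed-form estimator and no finite-sample guarantee, and estimation may be poorly conditioned in graphs with many lags.

\appendix
\section{Glossary}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
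$L$, $C$, $V_i$&self-lags of a latent series, its children, its lags into child $i$\\
$g_i$&number of positive differences within $\{0\}\cup L$ or within $V_i$\\
$M$, $u$, $\beta$&observed lag matrix, latent autoregressive polynomial, loadings\\
$\cS$, $\Phi$&spectral densities of the observed series and of their disturbances\\
$a^*$, $|a|^2$&$a(1/z)^T$ and $aa^*$\\
$T$, $\chi$&$M'M^{-1}$ and $u\det M$\\
$F_i$, $H_i$&numerators of minors of $\Phi$, see \eqref{eq:FH}\\
$a\parallel b\pmod f$&$a$ and $b$ are linearly dependent modulo $f$\\\hline
\end{tabular}
\end{center}

\section{Proofs of Lemmas \ref{lem:dec}, \ref{lem:poles} and \ref{lem:tri}}
\label{app:red}

Fix a total order $\prec$ on the observed series in which all instantaneous edges point forward. Then $M(0)$, $M'(0)$ and $T(0)$ are unit lower triangular with respect to $\prec$.

\subsection{Proof of Lemma \ref{lem:dec}}

We use spectral factorization \citep{rozanov1967}. A rational spectral density that is finite and positive definite on the unit circle has a unique representation $W\Sigma_0W^*$ in which $\Sigma_0$ is constant and positive definite, $W$ is rational, $W(0)=I$, and $W$ and $W^{-1}$ have no poles in the closed unit disc.

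By stability, $T$ and $T^{-1}$ have no poles in the closed unit disc. So $\Phi$ and $\Phi'=T\Phi T^*$ both have such a factorization. By uniqueness, all factors are block diagonal, and
\[
W'=TWT(0)^{-1},\qquad\Sigma_0'=T(0)\Sigma_0T(0)^T .
\]
Let $E$ and $E'$ be the unit lower triangular factors, with respect to $\prec$, in the LDL decompositions of $\Sigma_0$ and $\Sigma_0'$. These are unique, so they are block diagonal and $E'=T(0)E$. Hence $T(0)$ and $T=W'T(0)W^{-1}$ are block diagonal.\qed

\subsection{Proof of Lemma \ref{lem:poles}}

As an element of $\Q[\theta,z]$, the polynomial $\chi$ has degree at most one in each parameter and equals $1$ at $\theta=0$. A repeated factor would be free of parameters and would divide $1$. So the zeros are simple. For small real generic $\theta$ all zeros lie outside the closed unit disc. Hence $\chi$ is coprime to $\chi^*$ at one generic point, and therefore at all of them.

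Every pole of $\cS$ in $\CC\setminus\{0\}$ is a zero of $|\chi|^2$ and is simple. At a zero $\xi$ of $\det M$, the residue of $M^{-1}$ is $xy^T$, where $x$ and $y$ are defined over $\overline{\Q(M)}$ and span the right and left kernels of $M(\xi)$. The residue of $\cS$ is $xy^T\Phi(\xi)M^*(\xi)^{-1}$. It is nonzero, because the $j$-th entry of $y^T\Phi(\xi)$ is $y_j\sigma_j$ plus an element of $\overline{\Q(M,u,\beta)}$. At a zero $\xi$ of $u$, the residue is a nonzero multiple of $M(\xi)^{-1}\beta(\xi)\beta^*(\xi)M^*(\xi)^{-1}$, which is nonzero since $\beta$ is generic. The reciprocals of these points are poles because $\cS^*=\cS$.\qed

\subsection{Proof of Lemma \ref{lem:tri}}

\textbf{Step 1: The numbering.} Different permutations contribute different monomials in $\theta$ to the leading terms in the expansion of $\det M$. So $\deg\det M$ is the maximum of $\sum_i\deg M_{i,\varpi(i)}$ over all permutations $\varpi$, where $\deg0=-\infty$. By linear programming duality for the assignment problem, there are integers $r_i,s_j$ with
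\[
\deg M_{ij}\le r_i-s_j,\qquad\sum_i(r_i-s_i)=\deg\det M .
\]
Then $\diag(z^{-r_i})M\diag(z^{s_j})$ has a finite invertible limit as $z\to\infty$. The same holds for $M'$, so
\begin{equation}\label{eq:growth}
T_{ij}=O(z^{r_i-r_j})\qquad(z\to\infty).
\end{equation}
In the directed graph with $j\to i$ whenever $M_{ij}\ne0$, let $I_0$ be a strongly connected component without incoming edges. We may add one large constant to $r_i$ and $s_i$ for all $i\notin I_0$. Now number the series by increasing $r_i$, breaking ties by $\prec$. Then $1\in I_0$.

\medskip\noindent\textbf{Step 2: The poles of $T$.} Let $\mathcal P$ be the set of zeros of $u'$ that are not zeros of $u$, and let $\mathcal Z$ be the set of zeros of $u$ that are not zeros of $u'$. Recall that $u\det M=u'\det M'$. We apply Lemma \ref{lem:poles} to both parameters. At a common zero of $\det M$ and $\det M'$, the two matrices have the same kernel, so $T$ has no pole. The other zeros of $\det M$ are the $\xi\in\mathcal P$. There $T$ has at most a simple pole, and the rows of its residue lie in the left kernel of $M(\xi)$. Each $\zeta\in\mathcal Z$ is a zero of $\det M'$, and comparing the two descriptions of the residue of $\cS$ gives $T(\zeta)\beta(\zeta)=0$.

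If $u'=u$, then $T$ is therefore polynomial. By \eqref{eq:growth}, $T_{ij}=0$ if $r_i<r_j$, and $T_{ij}=T_{ij}(0)$ if $r_i=r_j$. So $T$ is unit lower triangular. Steps 3 and 4 treat the case $u'\neq u$.

\medskip\noindent\textbf{Step 3: Left kernels at $\mathcal P$.} The series in $I_0$ form a core model whose spectral density is a block of $\cS$. By Lemma \ref{lem:poles}, the polynomials $u\det M_{I_0I_0}$ and $u'\det M'_{I_0I_0}$ have the same zeros up to reciprocals. Both divide $\chi$, so they are equal. Hence every $\xi\in\mathcal P$ is a zero of $\det M_{I_0I_0}$.

For any zero $\xi$ of $\det M_{I_0I_0}$, the left kernel of $M(\xi)$ is spanned by a vector $y$ with support $I_1\subseteq I_0$. We claim that $I_1=I_0$. The number $\xi$ is a simple zero of $\det M_{I_1I_1}$, so $\xi$ and a multiple of $y$ are algebraic over the coefficients of $M_{I_1I_1}$. If $I_1\neq I_0$, strong connectivity gives $i\in I_1$ and $j\in I_0\setminus I_1$ with $M_{ij}\ne0$. Then $\sum_{k\in I_1}y_kM_{kj}(\xi)=0$ contradicts genericity. In particular $y_1\ne0$.

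\medskip\noindent\textbf{Step 4: A degeneration.} Let $\varepsilon\in\CC$ be transcendental over $K_n$, and put $\Lambda=\diag(1,\varepsilon,\ldots,\varepsilon)$. The parameter $(\Lambda^{-1}M\Lambda,u,\beta,\sigma)$ is generic, since it specializes to $\theta$ at $\varepsilon=1$. So it is the image of $\theta$ under an automorphism of $\CC$. We replace $\theta'$ and $T$ by their images under this automorphism, and we call the new latent polynomial $v$. The objects $\Phi$ and $\chi$ are unchanged. Thus $v\ne u$, and $v$ divides $\chi$ and is defined over $K_0$. Let $\mathcal P$ and $\mathcal Z$ now be the sets of poles and zeros of $u/v$.

Extend the $\varepsilon$-adic valuation of $K_n(\varepsilon)$ to $\CC$, and then to $\CC(z)$ by giving a polynomial the least valuation of its coefficients \citep{engler2005}. We call an element \emph{integral} if its valuation is nonnegative, and we denote reduction by a bar. The residue field $\Omega$ of $\CC$ is algebraically closed and contains $K_n$.

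By Steps 1--3, the $i$-th row $T_i$ lies in the finite-dimensional space $\mathcal W_i$ of rational rows $\tau$ with the following properties.
\begin{enumerate}
\item[(i)] The finite poles of $\tau$ are simple and lie in $\mathcal P$. The residue at $\xi$ is a multiple of $(y_1,\varepsilon y_2,\ldots,\varepsilon y_n)$, where $y$ is the vector over $K_0$ from Step 3.
\item[(ii)] $\tau\beta$ vanishes on $\mathcal Z$.
\item[(iii)] $\tau_j=O(z^{r_i-r_j})$ as $z\to\infty$, and $\tau_j(0)=0$ for $j\succ i$.
\end{enumerate}
If $\tau\in\mathcal W_i$ is integral, then $\bar\tau$ satisfies (ii) and (iii) and has at most simple poles in $\mathcal P$, because these are linear conditions over $K_n$ on the polynomial row $v\tau$. Since $y_1\ne0$, property (i) shows that $\bar\tau_j$ is a polynomial for $j\ge2$. By (iii) and our numbering, $\bar\tau_j=0$ for $j>i$. If $\bar\tau_j=0$ for all $j\ge2$, then (ii) and (iii) give
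\begin{equation}\label{eq:first}
\bar\tau_1=t\,u/v\quad\text{for a polynomial $t$ with $\deg t\le r_i-r_1$, and $t(0)=0$ if $1\succ i$.}
\end{equation}

We construct integral rows $\tau^{(i)}\in\mathcal W_i$ with $\bar\tau^{(1)}_1=u/v$ and $\bar\tau^{(i)}_i=1$ for $i\ge2$. Each will be a nonzero constant multiple of $T_i$ plus a polynomial combination of the earlier rows. For $i=1$, scale $T_1$ and use \eqref{eq:first}.

For $i\ge2$, let $\mathcal U\subseteq\mathcal W_i$ be the span of the rows $z^h\tau^{(k)}$ with $k<i$ and $0\le h\le r_i-r_k$, where $h=0$ is omitted if $k\succ i$. Their reductions are linearly independent by triangularity. Let $\bar{\mathcal U}$ be the span of these reductions. Since $T$ is invertible, $T_i\notin\mathcal U$. Among the coefficients of $v\tau$, choose $\dim\mathcal U$ coordinates on which this basis has a minor with nonzero reduction. Subtract an element of $\mathcal U$ from $T_i$ so that these coordinates vanish, and scale the result to an integral row $\tau$ with $\bar\tau\ne0$. Then $\bar\tau\notin\bar{\mathcal U}$.

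The entry $\bar\tau_i$ is constant by (iii). Suppose that it is zero. For $k=i-1,\ldots,2$, subtract the current $k$-th entry times $\bar\tau^{(k)}$. By (iii), each subtracted row lies in $\bar{\mathcal U}$. The remainder has only a first entry, so it has the form \eqref{eq:first} and lies in $\bar{\mathcal U}$ as well. This is a contradiction. Hence $\bar\tau_i\ne0$, and scaling gives $\tau^{(i)}$.

The rows $\tau^{(i)}$ form a matrix $\hat T=PT$, where $P$ is a lower triangular polynomial matrix with nonzero constant diagonal entries. The reduction of $\hat T$ is lower triangular with diagonal $(u/v,1,\ldots,1)$. Its columns $2,\ldots,n$ are polynomial, and so is $v$ times its first column.

\medskip\noindent\textbf{Step 5: The chain.} If $u'=u$, put $v=u$, $P=T^{-1}$ and $\hat T=I$, and use the trivial valuation. In both cases let
\[
\Psi=\hat T\Phi\hat T^*=P\Phi'P^*,\qquad\hat F_i=|v|^2\Delta_i(\Psi),\qquad\hat H_i=|v|^2\Delta_i^+(\Psi).
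\]
By \eqref{eq:minors}, $\hat F_i$ is a nonzero constant multiple of $F_i'$, and modulo $F_i'$ the Laurent polynomial $\hat H_i$ is a nonzero constant multiple of $H_i'$. By \eqref{eq:FH}, $\beta_i'H_i'=\beta_{i+1}'(F_i'-\sigma_i'F_{i-1}')$. Therefore
\begin{equation}\label{eq:rel}
|\beta_i'|^2,\ \hat F_{i-1},\ \hat F_i\text{ are linearly dependent},\qquad
\beta_{i+1}'\hat F_{i-1}\parallel\beta_i'\hat H_i\pmod{\hat F_i}.
\end{equation}
The $\hat F_i$ and $\hat H_i$ are integral, and we compute their reductions by applying \eqref{eq:minors} to the reduction of $\hat T$. The reduction of $\hat F_0$ is $|v|^2$, and that of $\hat F_i$ is $F_i$ for $i\ge1$. Modulo $F_i$, the reduction of $\hat H_i$ is $vH_1/u$ for $i=1$ and $H_i$ for $i\ge2$.

Scale each $\beta_i'$ so that it has a nonzero reduction $c_i$, and scale the constants in each relation of \eqref{eq:rel} in the same way. The quotients by $\hat F_i$ are then integral, since $\hat F_i$ has valuation zero. So \eqref{eq:rel} passes to the reductions. The first relation becomes \eqref{eq:ch1}. The second becomes \eqref{eq:ch2}, where for $i\geq2$ we use $\sigma_iF_{i-1}\equiv-\pi_{i-1}|\beta_i|^2\pmod{F_i}$.\qed

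\section{Proofs of Lemmas \ref{lem:chain} and \ref{lem:local}}
\label{app:rigid}

Except in the proof of Lemma \ref{lem:local}, $K\subseteq\Omega$ are algebraically closed fields of characteristic zero. Throughout, $f$ is a symmetric Laurent polynomial over $K$ of degree $q_f\ge1$. If $f$ divides $a$, then $f^2$ divides $|a|^2$. Hence, for $e$ coprime to $f$,
\begin{equation}\label{eq:nodiv}
f\mid a\ \text{ and }\ |a|^2\in\spn(e,f)\quad\Longrightarrow\quad a=0 .
\end{equation}
We use three standard facts \citep[Chapter 1]{shafarevich2013}. A linear map whose kernel meets a closed cone only in the origin is finite on that cone, so the image is closed and has the same dimension. Projective morphisms are closed. A nonconstant morphism from an irreducible projective variety to $\PP^1$ is surjective, and its fibres have codimension one.

\subsection{Proof of Lemma \ref{lem:local}}

Let $\mathcal O$ be the set of those $c$ for which the linear map $x\mapsto xc^*+x^*c$ modulo $\spn(f)$ is injective on the multiples $x$ of $f$ with exponents in $V$. This is an open condition. With $x=b'-b$ and $c=(b+b')/2$ we have $xc^*+x^*c=|b'|^2-|b|^2$, which gives the stated property. If $c=z^{\min V}$, then $xc^*$ is a polynomial. If $xc^*+x^*c\in\spn(f)$, this polynomial has degree at most $q_f$. Since $f$ has width $2q_f$, we get $x=0$.\qed

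\subsection{A fixed multiplier}

\begin{lemma}\label{lem:strip}
Let $f$ have at least two gaps and a zero that is not a root of unity. Let $\psi$ be a Laurent polynomial over $K$ with $|\psi|^2\equiv1\pmod f$. Let $b,b'\in\Omega^V$, with $b$ generic over $K$, satisfy
\begin{equation}\label{eq:cone}
b'\equiv\psi b\pmod f,\qquad|b'|^2-|b|^2\in\spn(f).
\end{equation}
Then $b'=\pm b$.
\end{lemma}
\begin{proof}
For finite sets $V,V'$, the conditions \eqref{eq:cone} define a closed cone in $K^V\times K^{V'}$. By \eqref{eq:nodiv}, a point of it has $b=0$ if and only if it has $b'=0$. So both projections are finite.

\emph{Claim. If $|V|=|V'|=k\ge1$ and $Y$ is a closed subcone of dimension $k$, then $Y$ contains a point $(z^{\min V},\pm z^j)$ with $j\in V'$.}

Both projections of $Y$ are surjective. We use induction on $k$. If $k=1$, then $Y$ contains a point $(z^{\min V},\rho z^j)$, and $\rho^2-1\in\spn(f)$ forces $\rho=\pm1$. Let $k\ge2$, and let $d$ be the larger of $\max V-\min V$ and $\max V'-\min V'$.

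Suppose that $d>q_f$. On $Y$, the coefficients of $z^d$ in $|b|^2$ and $|b'|^2$ agree. By surjectivity both sets then have diameter $d$, and
\[
b_{\min V}\,b_{\max V}=b'_{\min V'}\,b'_{\max V'} .
\]
The cone $Y\cap\{b_{\max V}=0\}$ has dimension $k-1$ and is covered by $\{b'_{\min V'}=0\}$ and $\{b'_{\max V'}=0\}$. One of the two pieces has dimension $k-1$. The induction hypothesis applies to it, with $\max V$ removed from $V$ and one end point removed from $V'$.

Suppose that $d\le q_f$. Let $m=\min V$, let $m+h$ be another element of $V$, and choose points $(z^m,x_1)$ and $(z^{m+h},x_2)$ of $Y$. Then $|x_i|^2=1+\gamma_if$ with constants $\gamma_i$. Also $x_2x_1^*\equiv z^h\pmod f$, and all exponents lie in $[-q_f,q_f]$, so $x_2x_1^*=z^h+\gamma f$ with a constant $\gamma$. Computing $|x_1|^2|x_2|^2$ in two ways gives
\[
\gamma_1+\gamma_2+(\gamma_1\gamma_2-\gamma^2)f=\gamma(z^h+z^{-h}).
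\]
Since $f$ has at least two gaps, $\gamma_1\gamma_2=\gamma^2$. Then $\gamma=0=\gamma_1+\gamma_2$, and so $\gamma_1=0$. Thus $|x_1|^2=1$ and $x_1=\pm z^j$. This proves the claim.

Now let $Y$ be the Zariski closure over $K$ of the multiples of the given pair $(b,b')$. It is an irreducible cone of dimension $|V|$, with generic point $(b,b')$. The claim gives $\psi\equiv\pm z^{j-\min V}$, with a nonnegative exponent. Applied after $z\mapsto1/z$, it gives $\psi\equiv\pm z^{j'-\max V}$, with a nonpositive exponent. Evaluating at a zero of $f$ that is not a root of unity shows that the exponents are equal, so both vanish. After changing the sign of $b'$ if necessary, $\psi\equiv1$ and $(z^{\min V},z^{\min V})\in Y$. The open condition of Lemma \ref{lem:local} holds at this point, and hence at the generic point of $Y$. So $b'=b$.
\end{proof}

\subsection{A multiplier that moves on a curve}

Call a nonzero $\eta$ a \emph{spectral factor} of $f$ if $|\eta|^2\propto f$. We say that $f$ has property $(P_k)$ if none of its spectral factors divides a nonzero Laurent polynomial with at most $k$ terms.

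\begin{lemma}\label{lem:slopes}
If $g_1\geq2$, then $F_1$ has property $(P_k)$ for $k=\min(g_1,3)$.
\end{lemma}
\begin{proof}
Write $F_1=|x|^2+|y|^2$, where $x,y$ are $\sqrt{\sigma_1}\,u$ and $\beta_1$ in some order. Their coefficients are algebraically independent. Property $(P_k)$ consists of rank conditions, so it is invariant under field isomorphisms and extensions. We may therefore replace the coefficients by any algebraically independent Puiseux series in $\varepsilon$. It suffices to do so in such a way that the Newton polygon of $F_1$ has $k$ different nonnegative slopes. Indeed, a spectral factor vanishes at $\xi$ or at $1/\xi$ for each zero $\xi$ of $F_1$, so it then has zeros of $k$ different valuations. The zeros of a Laurent polynomial with at most $k$ terms have at most $k-1$ different valuations.

Suppose that both supports are arithmetic progressions with at most three terms. On such a support, $x\mapsto|x|^2$ is a map with finite fibres between spaces of equal dimension, so it is dominant. Hence the constant coefficient of $F_1$ and its coefficients at the $g_1$ gaps are algebraically independent. Giving the coefficient of $z^h$ the valuation $h^2$ produces $g_1$ different positive slopes.

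Otherwise one support, say that of $x$, has an interior point that is not its midpoint. After multiplying $x$ by a monomial and possibly reversing it, the support has end points $0$ and $d$ and contains some $l$ with $0<l<d-l$. Take $x=1+\varepsilon^{-2l}z^l+\varepsilon z^d$, and take for $y$ a monomial such that the constant coefficient of $F_1$ is $\varepsilon^{-2l}$. The coefficients of $F_1$ at $0,l,d-l,d$ have the valuations $-2l,-2l,1-2l,1$. This gives the slopes $0<1/(d-2l)<2$. Finally, add $t_j\varepsilon^N$ to each coefficient in the supports of $x$ and $y$, with algebraically independent complex numbers $t_j$. The coefficients become algebraically independent, and for large $N$ the three slopes remain.
\end{proof}

The next lemma explains the threshold in Theorem \ref{thm:main}. A solution that varies with $b$ must degenerate in codimension one, whereas three gaps allow degeneration only in codimension two.

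\begin{lemma}\label{lem:curve}
Let $f$ be as in Lemma \ref{lem:strip} and have property $(P_2)$. Let $e$ and $w$ be Laurent polynomials over $K$, with $e$ symmetric and $|w|^2e\equiv1\pmod f$. Let $b\in\Omega^V$ be generic over $K$, and let $a\in\Omega^{V_1}$ and $b'\in\Omega^V$ be nonzero with
\[
|a|^2\in\spn(e,f),\qquad|b'|^2\in\spn(|b|^2,f),\qquad b'\parallel wab\pmod f .
\]
Then $a$ and $b'$ are proportional to Laurent polynomials over $\overline{K(b)}$. If moreover $f$ has property $(P_3)$ or $|V_1|\le2$, then $b'\propto b$.
\end{lemma}
\begin{proof}
The polynomials $e$, $w$ and $b$ are units modulo $f$. By \eqref{eq:nodiv}, $f$ divides neither $a$ nor $b'$, so we can scale $b'$ such that $b'\equiv wab$. Taking norms of this congruence, we obtain
\begin{equation}\label{eq:X}
|a|^2=se+s'f,\qquad b'\equiv wab\pmod f,\qquad|b'|^2-s|b|^2\in\spn(f)
\end{equation}
with constants $s,s'$.

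Let $X\subseteq\PP(K^{V_1})\times\PP(K^V)$ be the set of all $([a],[b])$ for which \eqref{eq:X} has a solution $b'\in K^V$. For fixed $a$ the conditions are homogeneous in $(b,b')$, and by \eqref{eq:nodiv}, $b=0$ forces $b'=0$. Over each affine chart for $[a]$, the set $X$ is thus the image of a projective family under a linear projection whose center misses it. So $X$ is closed, and for given $(a,b)$ there are only finitely many $b'$. The morphism $[a]\mapsto[s:s']$ has finite fibres, by unique factorization.

Let $X_0=X\cap\{s=0\}$. We claim that
\begin{equation}\label{eq:X0}
X_0=\emptyset\ \text{ if }|V|\le2,\qquad\dim X_0\le|V|-k\ \text{ if }|V|\ge3\text{ and $(P_k)$ holds, }k\in\{2,3\}.
\end{equation}
On $X_0$, the polynomial $a$ is a spectral factor, and there are finitely many possibilities for $[a]$. The congruence in \eqref{eq:X} gives $b'=ac$ with $c\equiv wb\pmod{a^*}$. The last condition says that $|c|^2$ is constant. So $c=\rho z^j$, where $\rho\in K$ and $j$ lies in a finite set.

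If $|V|\le2$, then $|b'|^2$ has at most one gap, so $b'=0$. Then $a^*$ divides $b$, which contradicts $(P_2)$. If $|V|\ge3$, then by $(P_k)$ reduction modulo $a^*$ has rank at least $k$ on $K^V$. The class of $b$ lies on one of finitely many lines, so $b$ lies in a finite union of subspaces of codimension at least $k-1$. This proves \eqref{eq:X0}.

Let $Y\subseteq X$ be the closure over $K$ of the given point $([a],[b])$. It is irreducible and $\dim Y\ge|V|-1$. By \eqref{eq:X0}, $Y\not\subseteq X_0$, so $s\ne0$. If $[a]$ is not defined over $K$, then $[s:s']$ is nonconstant on $Y$. In that case $Y\cap X_0$ is nonempty and has dimension $\dim Y-1$. With $k=2$, \eqref{eq:X0} gives $\dim Y=|V|-1$. So in every case $[a]$ is algebraic over $K(b)$, and hence so is $[b']$. With $k=3$ we get a contradiction, so under $(P_3)$ the point $[a]$ is defined over $K$.

If $|V_1|\le2$, then $|a|^2$ lies in a fixed linear space of polynomials with at most one gap. This space does not contain $f$, so it meets $\spn(e,f)$ in a single line. Again $[a]$ is defined over $K$.

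In both cases we can scale $a$ so that it is defined over $K$ and $s=1$. Lemma \ref{lem:strip} with $\psi=wa$ then gives $b'\propto b$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}

Part (b) is trivial if $|V_1|=1$. For the rest of the proof let $g_1\ge2$. By \eqref{eq:transc}, every $F_i$ with $i\ge1$ satisfies the assumptions on $f$ in Lemma \ref{lem:strip}.

\medskip\noindent\textbf{The first link.} Let $w$ represent $\beta_1^*/(uv^*)$ modulo $F_1$, and put $e=-|v|^2/\sigma_1$. Then $|w|^2e\equiv1\pmod{F_1}$. By Lemma \ref{lem:slopes}, we can apply Lemma \ref{lem:curve} with $K=K_1$, $f=F_1$, $a=c_1$, $b=\beta_2$ and $b'=c_2$. Up to scaling, $c_1$ and $c_2$ are therefore defined over $K_2^-$. This proves part (b). If the first child does not have type II, then $g_1\ge3$ or $|V_1|\le2$, and we also get $c_2\propto\beta_2$.

\medskip\noindent\textbf{The later links.} Let $2\le i<n$, and suppose that $c_i$ is defined over $K_i^-$. We show that $c_i\propto\beta_i$ and $c_{i+1}\propto\beta_{i+1}$.

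By \eqref{eq:transc}, $c_i$ is a unit modulo $F_i$. By \eqref{eq:ch1} and \eqref{eq:FH}, $|c_i|^2\equiv\alpha^2|\beta_i|^2\pmod{F_i}$ for some nonzero $\alpha\in K_i$. Let $\psi$ represent $c_i/(\alpha\beta_i)$, so that $|\psi|^2\equiv1$. By \eqref{eq:nodiv} and \eqref{eq:ch2}, we can scale $c_{i+1}$ such that $c_{i+1}\equiv\psi\beta_{i+1}$. Then \eqref{eq:ch1} gives $|c_{i+1}|^2-|\beta_{i+1}|^2\in\spn(F_i)$. Lemma \ref{lem:strip} over $K_i$ yields $c_{i+1}=\pm\beta_{i+1}$, and hence $\psi\equiv\pm1$. So $c_i\mp\alpha\beta_i$ is a multiple of $F_i$ with exponents in $V_i$. As $\max V_i-\min V_i\le\deg F_i$, it vanishes.

If $n\ge3$, this applies successively to $i=2,\ldots,n-1$. If $n=2$, the hypotheses of part (a) exclude type II. In both cases $c_i\propto\beta_i$ for all $i\ge2$.

\medskip\noindent\textbf{Back to the first link.} Since $c_2\propto\beta_2$ and $F_1$ does not divide $c_1$, relation \eqref{eq:ch2} gives $c_1\beta_1^*\equiv\rho uv^*\pmod{F_1}$ with a constant $\rho\ne0$. All exponents lie in $[-\deg F_1,\deg F_1]$, so the difference is $\kappa F_1$ with a constant $\kappa$. Inserting $F_1=\sigma_1|u|^2+|\beta_1|^2$ gives
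\[
(c_1-\kappa\beta_1)\,\beta_1^*=u\,(\rho v+\kappa\sigma_1u)^* .
\]
If both sides vanish, then $c_1\propto\beta_1$ and $v=u$, as claimed.

Suppose that they do not vanish. Since $u$ and $\beta_1^*$ are coprime, $u$ divides $c_1-\kappa\beta_1$ and $\beta_1$ divides $\rho v+\kappa\sigma_1u$. Comparing widths shows that $\beta_1$ has width $q=\deg u$ and that $z^{-m}\beta_1\in\spn(u,v)$, where $m=\min V_1$. As $\beta_1$ is generic over $K_0$, the space $\spn(u,v)$ contains every polynomial with exponents in $V_1-m$. If $q=0$, then $L=\emptyset$ and $|V_1|=1$. If $q>0$, then $V_1=\{m,m+q\}$ and $\spn(u,v)=\spn(1,z^q)$, so $L=\{q\}$. Both cases contradict $g_1\ge2$.\qed

\section{Proof of Proposition \ref{prop:cons}}
\label{app:cons}

The autocovariances are rational functions of $\theta$ over $\Q$, with a common denominator that does not vanish at stable parameters. By Hilbert's basis theorem there is an $h_0$ such that $\Gamma(\theta')=\Gamma(\theta)$ implies equivalence. Let $e$ be the dimension of the image of $\Gamma$. On this image, consider the infimum and the supremum of the given effect over each fibre. These are semialgebraic functions over $\Q$ with values in $[-\infty,\infty]$. By cell decomposition \citep{bochnak1998}, they are continuous outside a semialgebraic set over $\Q$ of dimension less than $e$.

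For generic $\theta$, the point $\Gamma(\theta)$ has transcendence degree $e$ and so lies outside that set. For almost every $\theta$, both functions equal the true effect at $\Gamma(\theta)$. The process is ergodic, so $\hat\Gamma_N\to\Gamma(\theta)$ almost surely. Hence $\Gamma(\hat\theta_N)\to\Gamma(\theta)$, and the estimated effect converges to the true one.\qed

\end{document}
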